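# UNIFORM CONVERGENCE AND SHARP RATES FOR THE APPROXIMATION OF MAXIMAL CHEEGER SETS BY PROJECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlier, Comte and Peyré approximate maximal Cheeger sets by projecting the constant $1/\varepsilon$ onto a finite-difference total variation ball. They prove that the discrete projections converge in $L^2$ as the mesh size $h$ tends to zero. We show that, for bounded data on Lipschitz domains in any dimension, the convergence is uniform on compact sets of continuity points of the limit. For sufficiently smooth weights and a unique Cheeger set, the computed level sets lie between the solutions of two continuous problems perturbed by $O(\varepsilon+\sqrt h)$, with an extra logarithm in dimension at least three. Some cases of non-uniqueness are also covered. For convex planar domains with unit weights, the error is $O(\varepsilon+\sqrt h)$, both in $L^1$ and in Hausdorff distance. This order is exact unless the domain is its own Cheeger set.

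**Mathematics Subject Classification.** 49Q10, 49Q20, 65K10, 65N15.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded open set with Lipschitz boundary. Let $f$ be a continuous weight and $g$ a Lipschitz weight on $\mathbb R^d$, both lying between two positive constants. Write $P_g(E)=\int_{\partial^*E}g\,d\mathcal H^{d-1}$ and consider

$$\lambda=\min\Big\{\frac{P_g(E)}{\int_Ef}\ :\ E\subset\Omega,\ |E|>0\Big\}.\tag{1.1}$$

The minimizers are the Cheeger sets. One of them, $C_0$, contains all the others [4]. Put $\alpha=1/P_g(C_0)$ and

$$G(w)=\int_{\mathbb R^d}g\,d|Dw|,\qquad K=\{w\in L^2\cap BV(\mathbb R^d):\ w=0\text{ outside }\Omega,\ G(w)\le1\}.$$

Let $\Pi_K$ be the projection onto $K$ in $L^2(f\,dx)$. Buttazzo, Carlier and Comte [4] showed that $\Pi_K(1/\varepsilon)\to\alpha\chi_{C_0}$ in $L^1$ as $\varepsilon\to0$. Carlier, Comte and Peyré [6] discretized $\Pi_K$ by forward differences. Their main result, [6, Theorem 4.1], states that on the unit square the discrete projections of a fixed datum converge in $L^2$, with weak convergence of the gradients. It gives no rate, no pointwise information, and no relation between $\varepsilon$ and $h$.

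We strengthen this theorem as follows.

- For every bounded datum, the convergence is uniform on compact sets of continuity points of the limit (Theorem 3.4).
- If $f$ is Lipschitz and $\varepsilon,\sqrt h/\varepsilon\to0$, the boundaries of the computed level sets converge to $\partial C_0$ in Hausdorff distance (Theorem 3.5).
- Suppose also that $\nabla g$ is Lipschitz, and that either the Cheeger set is unique, or hypothesis (H) below holds and $\sqrt h/\varepsilon$ is small. Then the computed level sets lie between the solutions of two continuous problems whose domain and curvature are perturbed by $O(\varepsilon+\sqrt h)$. When $d\ge3$, $\sqrt h$ is replaced by $\sqrt h\,|\log h|^{3/4}$ (Theorem 4.1).
- If $\Omega$ is convex and planar and $f=g=1$, the errors in $L^1$ and in Hausdorff distance are $O(\varepsilon+\sqrt h)$. A matching lower bound holds whenever $C_0\ne\Omega$, for instance on the square used as a test case in [6] (Theorem 5.1).

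The earlier error bounds that we know for isotropic total variation minimization come from comparing total energies. For finite differences and the Rudin–Osher–Fatemi problem, Wang and Lucier [22] obtain $L^2$ bounds of order at best $h^{1/4}$. Crouzeix–Raviart elements reach $h^{1/2}$ in $L^2$ under regularity assumptions on the dual solution [10, 3]. Caillaud and Chambolle [5] showed that the energy error of forward differences can be of order $h^{2/3}$. Since moving a free boundary by $r$ changes the energy only by order $r^2$, a comparison of total energies is not expected to locate it better than $h^{1/3}$.

For continuous problems, the maximal Cheeger set is recovered from a level set of a total variation minimizer in [8], and Hausdorff convergence of level sets is studied in [9, 14]. Rates for Cheeger cuts of random graphs are given in [13]. These works use the coarea formula, which fails for the scheme of [6]. We replace it by a truncation argument in the style of De Giorgi [11] and a localized comparison with a family of continuous minimizers. The comparison borrows the doubling of variables of Kruzhkov and Kuznetsov [16, 17].

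Section 2 treats the continuous problem. Section 3 describes the scheme and proves uniform convergence. The error estimate is in Section 4, and convex planar domains are considered in Section 5.

## 2. The maximal Cheeger set and its perturbations

### 2.1. Preliminaries

The letters $c,C$ denote positive constants that do not depend on $h$, on $\varepsilon$, or on the length scales introduced below. Let $b$ be the signed distance to $\partial\Omega$, negative in $\Omega$, and put $\Omega^s=\{b<s\}$.

Locally $\Omega$ is a Lipschitz subgraph in some direction, along which $b$ increases at a rate bounded below. A partition of unity therefore gives a smooth compactly supported field $X$ with $X\cdot\nabla b\ge1$ a.e. near $\partial\Omega$. In particular, $b$ has no local maximum near $\partial\Omega$. For small $s>0$, the flow $\Phi_s$ of $-X$ at time $2s$ maps $\Omega^s$ into $\Omega^{-s}$. Composition with $\Phi_s^{\pm1}$ multiplies $G(w)$ by at most $1+Cs$ and moves $w$ by at most $CsG(w)$ in $L^1$.

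We use the classical density estimates. Suppose that $E$ minimizes a perimeter with weight between two positive constants, plus a volume term with bounded density. There is $\theta>0$, depending only on these bounds, such that for small $R$

$$\begin{aligned}|E\cap B_R(x)|\le\theta R^d&\ \Longrightarrow\ |E\cap B_{R/2}(x)|=0,\\ |B_R(x)\setminus E|\le\theta R^d&\ \Longrightarrow\ |B_{R/2}(x)\setminus E|=0.\end{aligned}\tag{2.1}$$

The first implication holds whenever the constraints allow removing subsets of $B_R(x)$, and the second whenever they allow adding them. Both follow from comparison with $E\setminus B_r(x)$ and $E\cup B_r(x)$ and the isoperimetric inequality, as in [19, Theorem 21.11].

We identify each minimizer with the open set of points having a neighbourhood a.e. contained in it. By (2.1) and the exterior cone property of $\Omega$, both $C_0$ and its complement have positive lower density at every point of $\partial C_0$. Hence $\mathcal H^{d-1}(\partial C_0\setminus\partial^*C_0)=0$.

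The quantitative results require two hypotheses.

**(R)** *The functions $f$ and $\nabla g$ are Lipschitz.*

**(H)** *The set $C_0$ has finitely many connected components $C^1,\dots,C^J$, their closures are disjoint, and every Cheeger set is a union of some of them.*

If the Cheeger set is unique, (H) holds with $J=1$. Indeed, each component of $C_0$ has its boundary in $\partial C_0$, and a point of $\partial^*C_0$ lies in the reduced boundary of at most one component. The weighted perimeters of the components therefore add up to at most $P_g(C_0)$, so each component is a Cheeger set.

### 2.2. Perturbed problems

Assume (R) and (H). Fix a closed ball in each $C^j$, and let $\mathcal B$ be the union of these balls. Fix a constant $\Lambda$, large in terms of $f$, $g$ and $\lambda$. For small $|s|$, put $\lambda_s=\lambda+\Lambda s$ and let $E_s$ be a minimizer of

$$\mathcal J_s(E)=P_g(E)-\lambda_s\int_Ef,\qquad \mathcal B\subset E\subset\Omega^s.\tag{2.2}$$

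By (H), $E_0=C_0$. The balls only serve to exclude the loss of a component when $s\le0$. Nested families of this kind appear in [1], and comparison with translates is used in [7].

**Lemma 2.1.** *Let $\psi\in C_c(C_0;[0,1])$ be equal to $1$ on $\mathcal B$.*

*(i) As $s\to0$, the sets $E_s$ eventually contain any given compact subset of $C_0$, and eventually lie in any given neighbourhood of $\overline{C_0}$.*

*For every sufficiently small $\beta>0$ there is $s_0>0$ such that the following hold for $s,s'\in[-s_0,s_0]$.*

*(ii) The set $E_s$ contains $\operatorname{supp}\psi$ and minimizes, among all subsets of $\Omega^s$,*

$$\hat{\mathcal J}_s(E)=P_{g(1-\beta\psi)}(E)-\lambda_s\int_Ef-\beta^2|E\cap\mathcal B|.$$

*(iii) If $s<s'$ and $|\xi|\le s'-s$, then $E_s+\xi\subset E_{s'}$.*

*Proof.* The competitor $\Phi_{|s|}(C_0)$ gives $\limsup_{s\to0}\mathcal J_s(E_s)\le0$. Every $L^1$ limit of $E_s$ is thus a Cheeger set containing $\mathcal B$, and equals $C_0$ by (H). Hence $\mathcal J_s(E_s)\to0$, and (i) follows from (2.1).

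Let $F$ minimize $\hat{\mathcal J}_s$. Since $\hat{\mathcal J}_s(F)\le0$, every limit of $F$ as $(\beta,s)\to0$ is a union, possibly empty, of components of $C_0$. By (2.1), for small $(\beta,s)$ and each $j$, the set $F$ either contains or avoids a neighbourhood of $C^j\cap\operatorname{supp}\psi$. Thus $\hat{\mathcal J}_s(F)=\mathcal J_s(F)-\beta^2|F\cap\mathcal B|$.

Now fix $\beta$ and let $s\to0$. Compactness gives $\mathcal J_s(F)\ge-o(1)$, while $\hat{\mathcal J}_s(F)\le\hat{\mathcal J}_s(E_s)=o(1)-\beta^2|\mathcal B|$. So $F\supset\mathcal B$ for small $s$. Then $\hat{\mathcal J}_s(F)\ge\hat{\mathcal J}_s(E_s)$, which proves (ii).

For (iii), put $E=E_s$, $F=E_{s'}-\xi$ and $g'=g(\cdot+\xi)$. Let $\varphi\ge0$ be Lipschitz and vanish on $\mathcal B$. Comparing $E$ with $E\cap\{\varphi\le t\}$ and integrating over $t>0$ gives

$$\int_{\partial^*E}g\varphi\le\int_Eg|\nabla\varphi|+\lambda_s\int_Ef\varphi.$$

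By (R), $|g'/g-1|+|\nabla(g'/g)|\le C|\xi|$. Replacing $\varphi$ by $\varphi g'/g$, we get

$$\int_{\partial^*E}g'\varphi\le\int_Eg'|\nabla\varphi|+\int_E(\lambda_sf+C|\xi|)\varphi.$$

Take $\varphi=1-w$, where $w$ is a mollification of $\chi_F$. By (i), $w=1$ on $\mathcal B$ if $s_0$ is small. Adding $\int_{E^c}g'|\nabla w|$ to both sides makes the left side the $g'$-weighted total variation of $\max(\chi_E,w)$. Lower semicontinuity then gives

$$P_{g'}(E\cup F)-P_{g'}(F)\le\int_{E\setminus F}(\lambda_sf+C|\xi|).$$

Since $(E\cup F)+\xi$ is admissible for $\mathcal J_{s'}$, the left side is at least $\lambda_{s'}\int_{E\setminus F}f(\cdot+\xi)$. The constant $C$ is independent of $\Lambda$ as long as $\Lambda s_0\le\lambda/2$. For large $\Lambda$ we have $\lambda_{s'}f(\cdot+\xi)>\lambda_sf+C|\xi|$, so $|E\setminus F|=0$. ∎

Define $S(x)=\inf\{s\in[-s_0,s_0]:x\in E_s\}$, with $S(x)=s_0$ if there is no such $s$. By (iii), $S$ is $1$-Lipschitz. Moreover,

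$$\{S<s\}\subset E_s\subset\{S\le s\},\qquad S\ge\min(b,s_0),\qquad S=-s_0\text{ on }\operatorname{supp}\psi.$$

The sets $E_s$ have uniformly bounded perimeter. Put $S^\pm=\pm S$, $O^+=\{S>\max(b,0)\}$ and $O^-=\{S<0\}$.

**Lemma 2.2.** *There are measurable fields $z^\pm$ with $|z^\pm|\le1-\beta\psi$ and $\nabla S^\pm=-|\nabla S|z^\pm$ a.e., such that*

$$-\operatorname{div}(gz^\pm)\ge\pm\big[(\lambda+\Lambda S)f+\beta^2\chi_{\mathcal B}\big]\quad\text{in }\mathcal D'(O^\pm).$$

*Proof.* Let $\mathcal Z^\pm$ be the set of fields satisfying the two pointwise conditions. It is convex and weakly-$*$ compact. It is nonempty because $\nabla S=0$ a.e. on $\operatorname{supp}\psi$.

Take $0\le\varphi\in C_c^\infty(O^\pm)$ and put $S_t=S\mp t\varphi$. For small $t>0$, the function $S_t$ takes values in $[-s_0,s_0]$, and $\{S_t<s\}\subset\Omega^s$ for $|s|<s_0$. By Lemma 2.1(ii) and the coarea formula, the quantity

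$$\int_{-s_0}^{s_0}\hat{\mathcal J}_s(\{S_t<s\})\,ds=\int g(1-\beta\psi)|\nabla S_t|-\int\!\!\int_{S_t(x)}^{s_0}(\lambda_sf+\beta^2\chi_{\mathcal B})\,ds\,dx$$

is smallest at $t=0$. Its right derivative there is

$$\max_{z\in\mathcal Z^\pm}\int gz\cdot\nabla\varphi\ \mp\int\big[(\lambda+\Lambda S)f+\beta^2\chi_{\mathcal B}\big]\varphi\ \ge0.$$

The minimax theorem [20] provides one $z$ that works for all $\varphi$. ∎

**Lemma 2.3.** *If $d=2$ and $|s|$ is small, the support of $|D\chi_{E_s}|$ is a finite union of rectifiable Jordan curves, each of length at least $c$.*

*Proof.* By [2, Corollary 1], $\chi_{E_s}=\sum_i\pm\chi_{U_i}$, where the $U_i$ are the interiors of countably many rectifiable Jordan curves whose lengths add up to the perimeter of $E_s$. Put $\hat g=g(1-\beta\psi)$.

If $U_i$ has a plus sign, then $P_{\hat g}(E_s\setminus U_i)\le P_{\hat g}(E_s)-P_{\hat g}(U_i)$. Lemma 2.1(ii) gives $P_{\hat g}(U_i)\le C|U_i|$, and the isoperimetric inequality bounds the length below.

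If $U_i$ has a minus sign, the same perimeter inequality holds for $E_s\cup U_i$. Minimality then forces $U_i\not\subset\Omega^s$. As $b\le s$ on $\partial U_i$, the function $b$ has a local maximum in $U_i$, with value in $[s,s+\operatorname{diam}U_i]$. Hence $\operatorname{diam}U_i\ge c$.

The total length is finite, so there are finitely many curves. ∎

## 3. Discretization and uniform convergence

### 3.1. Discretization

A *cell* is a cube $x+[0,h)^d$ with $x\in h\mathbb Z^d$. A *grid function* is a function that is constant on each cell. For arbitrary functions and fields, put

$$\partial_i^hw=\frac{w(\cdot+he_i)-w}{h},\qquad\nabla^h=(\partial_i^h)_{i\le d},\qquad\operatorname{div}^hq=\sum_i\frac{q_i-q_i(\cdot-he_i)}{h}.$$

Then $\int q\cdot\nabla^hw=-\int w\operatorname{div}^hq$ for compactly supported $w$.

Let $\Omega_h\supset\Omega^{-dh}$ be a union of cells that meet $\Omega$. Let $f^h,g^h$ be the grid functions given by the nodal values of $f,g$. Let $K_h$ be the set of grid functions vanishing outside $\Omega_h$ such that

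$$G_h(w):=\int g^h|\nabla^hw|\le1.$$

For $u^0\in L^\infty(\Omega)$, define $u^{0,h}$ on each cell of $\Omega_h$ as the mean of $u^0$ over the part of the cell in $\Omega$. The discrete projection $v_h$ solves

$$\min_{w\in K_h}\int_{\Omega_h}f^h(w-u^{0,h})^2.\tag{3.1}$$

This is the scheme of [6], written with zero extension. On the square, [6] keeps an extra row and column of unknowns that do not enter the objective. For constant $g$, setting them to zero does not increase the discrete total variation, so the two formulations coincide.

We say that a grid field $p$ is *associated with* $v$ if $|p|\le1$ and $p\cdot\nabla^hv=|\nabla^hv|$. The optimality conditions for (3.1) give a field $p$ associated with $v_h$ such that

$$f^h(u^{0,h}-v_h)=-m_h\operatorname{div}^h(g^hp)\ \text{ in }\Omega_h,\qquad m_h=\int f^h(u^{0,h}-v_h)v_h\ge0.\tag{3.2}$$

Fix a smooth even probability density $\rho_1$, positive in the open unit ball and zero outside it. Put $\rho_\delta=\delta^{-d}\rho_1(\cdot/\delta)$. The next lemma is the usual mollification estimate, as in [22].

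**Lemma 3.1.** *Every element of $K$ is within $L^1$ distance $C\sqrt h$ of an element of $K_h$, and conversely. The approximation does not increase the $L^\infty$ norm.*

*Proof.* Let $\delta=\sqrt h$. For $w\in BV$ and $\tilde w=\rho_\delta*w$,

$$\|\nabla\tilde w-\nabla^h\tilde w\|_1\le Ch\|D^2\tilde w\|_1\le C(h/\delta)\,|Dw|(\mathbb R^d).\tag{3.3}$$

Given an element of $K$, compose it with $\Phi_{2\delta}^{-1}$, mollify, and take cell averages. Given an element of $K_h$, mollify it and compose with $\Phi_{2\delta}^{-1}$. In both cases the result has the required support and differs from the original by $O(\delta)$ in $L^1$. Since $\nabla^h$ commutes with convolution and with cell averaging, (3.3) bounds the relevant total variation by $1+C\delta$. It remains to divide by $1+C\delta$. ∎

### 3.2. Two substitutes for the maximum principle

**Lemma 3.2.** *Given $N,\eta>0$, there is $\theta>0$ with the following property. Let $p$ be associated with a grid function $v$, with $|v|\le N$. Let $|t|\le N$ and $h/\theta\le R\le1$. Suppose that $-\operatorname{div}^h(g^hp)\le N$ on $\{v>t\}\cap B_R(x_0)$, and that this set has measure at most $\theta R^d$. Then $v(x_0)\le t+\eta$.*

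*Proof.* Constants here may depend on $N$ and $\eta$. Put

$$r_k=2^{-k}R,\quad t_k=t+\eta(1-2^{-k}),\quad w=(v-t_k)_+,\quad Y_k=r_k^{-d}|\{v>t_k\}\cap B_{r_k}(x_0)|.$$

We first claim that

$$|\nabla^h(w^2)|\le C\,p\cdot\nabla^hw.\tag{3.4}$$

If $v>t_k$ at all the points $x,x+he_1,\dots,x+he_d$, then $p\cdot\nabla^hw=|\nabla^hw|$ at $x$, and (3.4) is clear. Otherwise $w$ vanishes at one of these points, so $|\nabla^h(w^2)|\le4h|\nabla^hw|^2$. The differences $\partial_i^hw$ and $\partial_i^hv$ have the same sign, and the first is no larger in modulus. Hence $|\nabla^hw|^2\le|\nabla^hv|\,p\cdot\nabla^hw$. Since $h|\nabla^hv|\le C$, (3.4) follows.

As long as $r_k\ge32dh$, choose a grid cutoff $\zeta$ equal to $1$ on $B_{r_{k+1}}(x_0)$, supported in $B_{3r_k/4}(x_0)$, with $|\nabla^h\zeta|\le C/r_k$. Test the differential inequality with $\zeta w$, using

$$\partial_i^h(\zeta w)=\zeta\,\partial_i^hw+w(\cdot+he_i)\,\partial_i^h\zeta.$$

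This gives $\int\zeta\,p\cdot\nabla^hw\le Cr_k^{d-1}Y_k$. By (3.4), also $\int|\nabla^h(\zeta w^2)|\le Cr_k^{d-1}Y_k$. The Sobolev inequality yields

$$Y_{k+1}\le(C4^kY_k)^{d/(d-1)}.$$

If $\theta$ is small, induction gives $Y_k\le\theta4^{-dk}$. At the first $k$ with $r_k<32dh$, the cell of $x_0$ lies in $B_{r_k}(x_0)$ and has measure greater than $\theta r_k^d$. Thus $v\le t_k$ on that cell. ∎

**Lemma 3.3.** *Let $p$ be associated with $v$. Let $T$ be a nonempty finite union of cells on which $v$ is constant. Suppose that $v$ is strictly smaller on every other cell sharing a face with $T$. If $-\operatorname{div}^h(g^hp)\le N$ on $T$, then $|T|\ge c_*$, where $c_*>0$ depends only on $N$, $d$ and $\inf g$.*

*Proof.* All products $p_i\partial_i^h\chi_T$ are nonnegative. Consider a cell of $T$ with a forward neighbour outside $T$. There $|p|=1$, and $p_i=0$ in the directions whose forward neighbour lies in $T$. Hence $p\cdot\nabla^h\chi_T=h^{-1}\sum_i|p_i|\ge1/h$ on that cell.

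Each lattice line enters $T$ as often as it leaves it. It follows that

$$P_1(T)\le C\int g^hp\cdot\nabla^h\chi_T\le CN|T|,$$

and the isoperimetric inequality concludes the proof. ∎

### 3.3. Convergence

For a bounded function $w$, let $w^*(x)$ and $w_*(x)$ be the limits, as $r\to0$, of its essential supremum and infimum on $B_r(x)$.

**Theorem 3.4.** *Let $u^0\in L^\infty(\Omega)$ and $\bar u=\Pi_K(u^0)$. Then $v_h\to\bar u$ in $L^2$ as $h\to0$. Moreover, whenever $x_h\to x$,*

$$\bar u_*(x)\le\liminf_{h\to0}v_h(x_h)\le\limsup_{h\to0}v_h(x_h)\le\bar u^*(x).$$

*In particular, the convergence is uniform on every compact subset of $\{\bar u_*=\bar u^*\}$.*

*Proof.* Truncation shows that $|v_h|,|\bar u|\le\|u^0\|_\infty$. The family $(v_h)$ is bounded in $BV$. By Lemma 3.1, its limit points belong to $K$ and solve the continuous projection problem. This gives convergence in $L^2$.

Let $t>\bar u^*(x)$. Choose $R$ so that $\operatorname{ess\,sup}_{B_{2R}(x)}\bar u<t$, with $B_{2R}(x)\subset\Omega$ if $x\in\Omega$. If $x\notin\Omega$, then $t>0$. In both cases, the set $\{v_h>t\}\cap B_R(x_h)$ lies in $\Omega_h$ for small $h$, and its measure tends to zero.

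If $u^0\notin K$, then

$$m_h\to\int f(u^0-\bar u)\bar u=\max_{w\in K}\int f(u^0-\bar u)w>0,$$

so (3.2) bounds $\operatorname{div}^h(g^hp)$ uniformly on $\Omega_h$. If $u^0\in K$, then $u^{0,h}<t$ on the set above. By (3.2), either that set is empty or $-\operatorname{div}^h(g^hp)<0$ on it.

In either case Lemma 3.2 gives $\limsup v_h(x_h)\le t+\eta$ for every $\eta>0$. Changing signs gives the lower bound. ∎

From now on, $u=u_{\varepsilon,h}$ is the solution of (3.1) for $u^0=1/\varepsilon$, and

$$\sigma=\varepsilon+\sqrt h.$$

We write $d_H$ for the Hausdorff distance.

**Theorem 3.5.** *Let $f$ be Lipschitz and let $\varepsilon,h\to0$. Assume that $\sqrt h/\varepsilon\to0$ or that the Cheeger set is unique. Then $u\to\alpha\chi_{C_0}$ in $L^1$, and uniformly outside every neighbourhood of $\partial C_0$. For each $t\in(0,\alpha)$, $d_H(\partial\{u>t\},\partial C_0)\to0$.*

*Proof.* We have $0\le u\le1/\varepsilon$ and $\|u\|_1\le C$. Put $\varphi=\alpha\chi_{C_0}$, so that $\int f\varphi=1/\lambda=\max_{w\in K}\int fw$. Let $\varphi_h\in K_h$ be given by Lemma 3.1. The projection property gives

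$$\varepsilon m_h=\int f^h(1-\varepsilon u)u\ge\int f^h(1-\varepsilon u)\varphi_h\ge\frac1\lambda-C\sigma.$$

Lemma 3.1 also gives $\varepsilon m_h\le\int f^hu\le1/\lambda+C\sqrt h$. With $\mu=1/(\varepsilon m_h)$, we obtain

$$-\operatorname{div}^h(g^hp)=\kappa:=\mu f^h(1-\varepsilon u)\ \text{ in }\Omega_h,\qquad|\mu-\lambda|+\Big|\int fu-\frac1\lambda\Big|\le C\sigma.\tag{3.5}$$

Thus $\kappa\le2\lambda\sup f$ for small $\sigma$. By Lemma 3.3, the set where $u$ is maximal has measure at least $c_*$. Therefore

$$0\le u\le C,\qquad|\kappa-\lambda f|\le C\sigma\ \text{ in }\Omega_h.\tag{3.6}$$

We identify the limit as in [4]. Any $L^1$ limit $\bar u\ge0$ belongs to $K$ and satisfies $\int f\bar u=1/\lambda$. By the coarea formula, almost all of its nonempty superlevel sets at positive levels are Cheeger sets. Hence $\bar u=0$ outside $C_0$, and $\bar u=\varphi$ if the Cheeger set is unique.

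In the other case, comparison of $u$ with $\varphi_h$ in (3.1) gives

$$\int f^hu^2\le\int f^h\varphi_h^2+C\sqrt h/\varepsilon.$$

Consequently $\int f(\bar u-\varphi)^2=\int f\bar u^2-\int f\varphi^2\le0$.

Uniform convergence follows from Lemma 3.2, as in Theorem 3.4. Hausdorff convergence follows because every point of $\partial C_0$ is a limit both of points of $C_0$ and of points outside $\overline{C_0}$. ∎

## 4. Error estimate

**Theorem 4.1.** *Assume (R) and (H), and let $E_s$ be defined by (2.2). There are constants $c_0,c,C,L,r_0>0$ with the following properties. Suppose that $\varepsilon,h\le c_0$, and that either $\sqrt h\le c_0\varepsilon$ or the Cheeger set is unique. Put $M_j=\max_{C^j}u$.*

*(i) For $L\sigma\le r\le r_0$,*

$$\int_{\mathbb R^d\setminus E_r}u+\sum_j\int_{E_{-r}\cap C^j}(M_j-u)\le C\,\frac hr\,\exp\Big(-c\big(r/\sqrt h\big)^{4/3}\Big).$$

*(ii) Let $t\in(0,\alpha)$. There is $L_t>0$ such that, after decreasing $c_0$ in terms of $t$,*

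$$E_{-r}\subset\{u>t\}\subset E_r,\qquad r=\begin{cases}L_t(\varepsilon+\sqrt h)&\text{if }d=2,\\ L_t(\varepsilon+\sqrt h\,|\log h|^{3/4})&\text{if }d\ge3.\end{cases}$$

### 4.1. A comparison lemma

The lemma below is the main step. The relative errors of order $h/\delta$ caused by the one-sided stencil are absorbed by the mismatch between the discrete and continuous normals. Only errors of order $(h/\delta)^2$ remain.

**Lemma 4.2.** *Assume (R). Let $h\le\delta\le\sqrt h\le1$ and $\gamma=h/\delta$. Let $v\ge0$ be a compactly supported grid function with associated field $p$. Let $a:\mathbb R^d\to[0,1]$ be Lipschitz and let $|z|\le1$, with*

$$|\nabla a|\le2\sqrt a/\delta,\qquad\nabla a=-|\nabla a|z.$$

*Suppose that $-\operatorname{div}(gz)\ge k$, with $k$ bounded, in a neighbourhood of $\operatorname{supp}a\cap(\operatorname{supp}v+\overline B_\delta)$. Put $A=\rho_\delta*a$, $U=\operatorname{supp}a+B_{C\delta}$, and*

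$$\mathcal G=\iint\rho_\delta(x-y)\,a(y)\,|\nabla^hv(x)|\,\big(1-p(x)\cdot z(y)\big)\,dx\,dy,$$

$$\mathcal R=\int_U(v+|\nabla^hv|)+\delta^{-d}\iint_{|x-y|\le C\delta}v(x)|\nabla a(y)|\,dx\,dy.$$

*Then, with constants depending only on $d$, $g$ and a bound for $|k|$,*

$$\int g^hp\cdot\nabla^h(Av)\ge\iint\rho_\delta(x-y)\,a(y)\,v(x)\,\big(k(y)-C\delta\big)\,dx\,dy+c\,\mathcal G-C\gamma^2\mathcal R.$$

*Proof.* In double integrals, $v,p,g$ are evaluated at $x$ and $a,z$ at $y$, unless otherwise indicated. Write

$$\rho=\rho_\delta(x-y),\qquad\rho^i=\int_0^1\rho_\delta(x-y+the_i)\,dt,\qquad H=\delta^{-d}\chi_{\{|x-y|\le C\delta\}}.$$

The constant in $H$ may grow finitely many times. Note that $h\le\gamma^2$. Nonnegative smooth functions satisfy $|\nabla\rho_1|^2\le2\|D^2\rho_1\|_\infty\rho_1$, so Taylor's formula gives

$$|\rho^i-\rho|\le C\gamma\sqrt{\rho H}+C\gamma^2H.\tag{4.1}$$

Put $\bar v_i=\frac12(v+v(\cdot+he_i))=v+\frac h2\partial_i^hv$, and define $\bar A_i$ in the same way. Then

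$$\partial_i^h(Av)=\bar A_i\,\partial_i^hv+\bar v_i\,\partial_i^hA,\qquad\partial_i^hA=\int\rho^i\partial_ia\,dy,\qquad\bar A_i=\int\rho^ia\,dy+O(\gamma^2\chi_U).$$

The last identity is the trapezoidal rule. Set $W_i=\rho^i(a\,\partial_i^hv+\bar v_i\,\partial_ia)$. Since $|g^h-g|\le Ch$,

$$\int g^hp\cdot\nabla^h(Av)=\iint g\,(p-z)\cdot W+\iint g\,z\cdot W+O(\gamma^2\mathcal R).\tag{4.2}$$

*The first integral.* Decompose

$$W_i=\rho\,(a\partial_i^hv+v\partial_ia)+(\rho^i-\rho)(a\partial_i^hv+v\partial_ia)+\tfrac h2\rho^i\,\partial_i^hv\,\partial_ia,$$

and put $D=a|\nabla^hv|+v|\nabla a|$. We have $\nabla^hv=|\nabla^hv|p$ and $\nabla a=-|\nabla a|z$, with $|p|=1$ or $|z|=1$ wherever the corresponding gradient is nonzero. The first term therefore contributes exactly $\rho(1-p\cdot z)D$ to $(p-z)\cdot W$.

By (4.1) and the bound $h|\nabla a|\le2\gamma\sqrt a$, the other two terms contribute at most

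$$C|p-z|\big(\gamma\sqrt{\rho H}+\gamma^2H\big)\big(D+\sqrt a\,|\nabla^hv|\big)$$

in absolute value. By Young's inequality, this is at most

$$\tfrac14\rho|p-z|^2D+C\gamma^2H\big(\chi_{\{a>0\}}|\nabla^hv|+v|\nabla a|\big).$$

Since $|p-z|^2\le2(1-p\cdot z)$, we conclude that

$$\iint g\,(p-z)\cdot W\ge c\,\mathcal G-C\gamma^2\mathcal R.\tag{4.3}$$

*The second integral.* For fixed $y$, let $\phi(x)=g(x)\rho_\delta(x-y)$ and $V(y)=\int\phi v\,dx$. We have $|D^2\phi|\le C\delta^{-2}H$ and $g\rho^i=\phi(x+\frac h2e_i)+O(\gamma^2H)$. Changes of variables give

$$\int\phi(x+\tfrac h2e_i)\,\bar v_i\,dx=\int\tfrac12\big[\phi(x+\tfrac h2e_i)+\phi(x-\tfrac h2e_i)\big]v\,dx,$$

$$\int\phi(x+\tfrac h2e_i)\,\partial_i^hv\,dx=\int\Big(\int_{-1/2}^{1/2}\phi(x+the_i)\,dt\Big)dD_iv.$$

Both averages of $\phi$ are centred, so they equal $\phi+O(\gamma^2H)$. Since $v$ is a grid function, $\int H\,d|Dv|\le C\int H|\nabla^hv|$ after enlarging $H$. Finally, $\int\phi\,dDv=\nabla V(y)-\int\rho v\nabla g\,dx$. These identities yield

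$$\iint g\,z\cdot W=\int z\cdot\nabla(aV)\,dy-\iint\rho\,a\,v\,z(y)\cdot\nabla g(x)+O(\gamma^2\mathcal R).$$

Test $-\operatorname{div}(gz)\ge k$ with the nonnegative Lipschitz function $aV/g$. The first two terms on the right are then seen to be at least

$$\iint\rho\,a\,v\Big[\frac{g(x)}{g(y)}\big(k(y)+z\cdot\nabla g(y)\big)-z\cdot\nabla g(x)\Big]\ge\iint\rho\,a\,v\,(k-C\delta).$$

Together with (4.2) and (4.3), this proves the lemma. ∎

### 4.2. Proof of Theorem 4.1

*Step 1. Choice of the constants.* Let $c_*$ be given by Lemma 3.3 with $N=2\lambda\sup f$. Choose smooth connected open sets $D_j\Subset C^j$ containing $\mathcal B\cap C^j$, with $|C^j\setminus D_j|\le c_*/4$. Choose $\psi$ in Lemma 2.1 equal to $1$ near $\bigcup_j\overline{D_j}$. The number $\beta$ will be fixed in Step 2. It determines $s_0$, and we take $r_0=s_0/2$.

Take fixed neighbourhoods $V_j$ of $\overline{C^j}$ with disjoint closures. By Theorem 3.5, if $c_0$ is small, the maximum of $u$ on $V_j$ exceeds $\alpha/2$ and is attained only away from $\partial V_j$. The set $T_j$ where it is attained satisfies $|T_j|\ge c_*$ by Lemma 3.3. By $L^1$ convergence, $|T_j\setminus C^j|\le c_*/4$. Thus $|T_j\cap D_j|\ge c_*/2$, and the maximum equals $M_j$. Poincaré's inequality gives

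$$\int_{D_j}(M_j-u)\le C\int_{D_j+B_{dh}}|\nabla^hu|,\tag{4.4}$$

with $C$ independent of $\beta$.

We treat two cases together.

- In case $(+)$, let $v=u$ and $p^+=p$.
- In case $(-)$, let $v=M_j-u$ on the cells contained in $V_j$, and $v=0$ elsewhere. Let $p^-$ be a field associated with $v$ and equal to $-p$ near $\overline{C_0}$. Only the values of $v$ and $p^-$ near $\overline{C_0}$ will be used.

In both cases $0\le v\le C$. Since $\{S^->\sigma\}\subset\Omega_h$, (3.5) and (3.6) give

$$-\operatorname{div}^h(g^hp^\pm)\le\pm\lambda f+C\sigma\quad\text{on }\{v>0\}\cap\{S^\pm>\sigma\}.\tag{4.5}$$

Put $I(s)=\int_{\{S^\pm\ge s\}}v$. Assertion (i) will follow once its bound is proved for $I(r)$ in both cases.

*Step 2. A recursive inequality.* Let $h\le\delta\le\sqrt h$ and $L\sigma/4\le s\le s_0/2$, with $L$ large. Apply Lemma 4.2 with $z=z^\pm$ and

$$a=\min\big\{(S^\pm-s)_+/\delta,\,1\big\}^2.$$

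The support condition is satisfied in $O^\pm$. In case $(-)$ this is clear. In case $(+)$, we have $b\le dh+\delta<s\le S$ on the relevant set.

Use Lemma 2.2 for the lower bound $k$, and (4.5) for the left side of Lemma 4.2. The terms $\pm\lambda f$ cancel up to $O(\delta)$, and we find

$$(\Lambda s\inf f-C\sigma)\int Av+c\,\mathcal G\le C\gamma^2\mathcal R+\beta^2\iint\rho_\delta(x-y)\,a(y)\chi_{\mathcal B}(y)\,v(x).$$

In case $(+)$ the last term is zero. In case $(-)$, (4.4) bounds it by $C\beta^2\sum_j\int_{D_j+B_{dh}}|\nabla^hv|$. Near $\overline{D_j}$ we have $a=1$ and $|z^-|\le1-\beta$, so

$$\mathcal G\ge\beta\sum_j\int_{D_j+B_{dh}}|\nabla^hv|.$$

We now fix $\beta$ small enough to absorb this term. Since $A=1$ on $\{S^\pm\ge s+2\delta\}$, we obtain $sI(s+2\delta)+\mathcal G\le C\gamma^2\mathcal R$.

We bound $\mathcal R$ in two ways. First, $\mathcal R\le C$. Indeed, $v$ and $G_h(u)$ are bounded, and $\int|\nabla a|\le C$ by the coarea formula and the perimeter bound for the sets $E_s$.

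Second, test (4.5) with $\zeta v$, where $\zeta$ is a cutoff of $S^\pm$ at scale $\delta$ that equals $1$ on $U$. This gives $\int_U|\nabla^hv|\le C\delta^{-1}I(s-C\delta)$. The other terms of $\mathcal R$ obey the same bound because $|\nabla a|\le2/\delta$. Therefore

$$s\,I(s+2\delta)+\mathcal G\le C\,\frac{h^2}{\delta^2}\,\min\Big\{1,\ \frac{I(s-C\delta)}{\delta}\Big\}.\tag{4.6}$$

*Step 3. Iteration.* Taking $\delta=\sqrt h$ and $s=r/4$ in (4.6) gives

$$I(r/2)\le Ch/r,\qquad\mathcal G\le Ch.\tag{4.7}$$

Next take $\delta=(C'h^2/r)^{1/3}$ with $C'$ large. This lies in $[h,\sqrt h]$ if $L\ge C'$. For $s\in[r/2,r]$, (4.6) gives $I(s+2\delta)\le\frac12I(s-C\delta)$. Between $r/2$ and $r$, this inequality can be applied at least $cr/\delta-1$ times. Since $r/\delta$ is a constant multiple of $(r/\sqrt h)^{4/3}$, (i) follows.

By (i) and Theorem 3.5, $M_j$ is arbitrarily close to $\alpha$ when $c_0$ is small. Put $t_0=\frac12\min(t,\alpha-t)$. To prove (ii), it is enough to show that $v<t_0$ on $\{S^\pm\ge r\}$ in both cases.

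On this set $v\le h^{-d}I(r/2)$, because $v$ is constant on cells. If $r=L_t(\varepsilon+\sqrt h|\log h|^{3/4})$ with $L_t$ large, the bound on $I$ makes this at most $h$. This proves (ii) for $d\ge3$.

*Step 4. Removing the logarithm when $d=2$.* Let $r=L_t\sigma$ with $L_t\ge4L$. Put $\delta=\sqrt h$ and $\tilde v=\rho_\delta*v$. Suppose that $v(x_0)\ge t_0$ and $S^\pm(x_0)\ge r$.

Let $\Gamma$ be the union of the cells that can be reached from $x_0$ through face-adjacent cells on which $v\ge t_0$. If $\Gamma\subset\{S^\pm\ge r/4\}$, then

$$|\Gamma|\le I(r/4)/t_0\le C\sqrt h/t_0.$$

For small $h$, this contradicts Lemma 3.3 applied to the cells where $v|_\Gamma$ is maximal. Hence some path in $\Gamma$ joins $x_0$ to $\{S^\pm<r/4\}$.

Let $y$ be a point of this path with $S^\pm(y)\ge r/2$. Apply Lemma 3.2 at $y$, with level $t_0/2$, $\eta=t_0/4$ and $R=\delta/4$. It shows that $v>t_0/2$ on a fixed proportion of $B_{\delta/4}(y)$. Thus $\tilde v(y)\ge t_1$, where $t_1>0$ depends on $t$ but not on $L_t$, $\varepsilon$ or $h$.

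For every $s\in(r/2,3r/4)$, the path meets the support of $|D\chi_{E_{\pm s}}|$, which is contained in $\{S^\pm=s\}$. For a.e. $s$, the curves of Lemma 2.3 are tangent to $(z^\pm)^\perp$ at almost every point. The one-dimensional Sobolev inequality on the curve met by the path gives

$$t_1\le C\int_{\{S^\pm=s\}}\big(\tilde v+|\nabla\tilde v\cdot(z^\pm)^\perp|\big)\,d\mathcal H^1.$$

Integrate in $s$ and use the coarea formula. With $\Sigma=\{r/2<S^\pm<3r/4\}$,

$$t_1r\le C\int_\Sigma\big(\tilde v+|\nabla\tilde v\cdot(z^\pm)^\perp|\big).$$

The first term is at most $CI(r/4)\le C\sqrt h$. In the second, the local form of (3.3) lets us replace $\nabla\tilde v$ by $\rho_\delta*\nabla^hv$ at a cost of $C\sqrt h$. The function $a$ used in (4.7) equals $1$ on $\Sigma$. By the Cauchy–Schwarz inequality, what remains is at most

$$\iint\rho_\delta(x-y)\,a(y)\,|\nabla^hv(x)|\,|p^\pm(x)-z^\pm(y)|\,dx\,dy\le C\sqrt{\mathcal G}\le C\sqrt h.$$

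Hence $t_1r\le C\sqrt h$, which is false when $L_t$ is large. ∎

## 5. Convex planar domains

The speed at which $E_{\pm r}$ approach $C_0$ is a question about the continuous problem alone. We determine it for convex planar domains, and we show that the resulting error bound is exact.

**Theorem 5.1.** *Let $\Omega\subset\mathbb R^2$ be bounded, open and convex, and let $f=g=1$. For all sufficiently small $\varepsilon$ and $h$, with no relation imposed between them,*

$$\|u_{\varepsilon,h}-\alpha\chi_{C_0}\|_{L^1}\le C(\varepsilon+\sqrt h).$$

*For each $t\in(0,\alpha)$, and for $\varepsilon,h$ small in terms of $t$,*

$$d_H\big(\partial\{u_{\varepsilon,h}>t\},\partial C_0\big)\le C(t)\,(\varepsilon+\sqrt h).$$

*If $C_0\ne\Omega$, there are $c>0$ and $\tau\in(0,\alpha/2)$ such that, for all sufficiently small $\varepsilon$ and $h$,*

$$\|u_{\varepsilon,h}-\alpha\chi_{C_0}\|_{L^1}\ge c(\varepsilon+\sqrt h),\qquad\max_{t\in\{\tau,\alpha-\tau\}}d_H\big(\partial\{u_{\varepsilon,h}>t\},\partial C_0\big)\ge c(\varepsilon+\sqrt h).$$

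We use the following facts from [15]; see also [18, Theorem 3.9 and Lemma 3.12]. The Cheeger set is unique, $C_0=\Omega^{-1/\lambda}+B_{1/\lambda}$, and $|\Omega^{-1/\lambda}|=\pi/\lambda^2$. The set $\partial C_0\cap\Omega$ consists of circular arcs of radius $1/\lambda$.

### 5.1. Upper bounds

We claim that, for small $|s|$ and $R=1/\lambda_s$,

$$E_s=\Omega^{s-R}+B_R.\tag{5.1}$$

This description is closely related to those in [15, 21]; we check it for (2.2).

By Lemma 2.1(ii) and the isoperimetric inequality, every indecomposable component of $E_s$, in the sense of [2], has area at least $c$. By Lemma 2.1(i), $E_s$ exceeds a connected open subset by an arbitrarily small area. Hence $E_s$ is indecomposable. Taking the convex hull of an indecomposable planar set does not increase its perimeter [12], so $E_s$ is convex. Its inradius exceeds $R$ for small $|s|$, since that of $C_0$ exceeds $1/\lambda$.

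Write $E=E_s$ and $P=P_1$, and let $E^{-t}$ be the inner parallel sets of $E$. Since $E^{-t}+B_t\subset E$, Steiner's formula gives $P(E^{-t})\le P(E)-2\pi t$. Integrating over $0<t<R$, we get

$$\mathcal J_s(E)\ge\pi R-\frac{|E^{-R}|}{R}\ge\pi R-\frac{|\Omega^{s-R}|}{R}=\mathcal J_s(\Omega^{s-R}+B_R).$$

The last set is admissible, so equality holds throughout. This forces $E^{-R}=\Omega^{s-R}$ and $P(E)=P(E^{-R}+B_R)$, which proves (5.1).

The function $b$ is convex and $\min b<-1/\lambda$. Its sublevel sets therefore depend on the level in a Lipschitz way near $-1/\lambda$. By (5.1), $d_H(E_s,C_0)\le C|s|$. Since these sets are convex, the Hausdorff bound follows from Theorem 4.1(ii).

Put $M=M_1$ and $e=u-M\chi_{C_0}$. Theorem 4.1(i), together with $|E_r\setminus E_{-r}|\le Cr$, gives

$$\int_{\{\operatorname{dist}(\cdot,\partial C_0)\ge r\}}|e|\le C\sigma\exp(-cr/\sigma)\qquad(r\ge0).\tag{5.2}$$

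In particular $\|e\|_1\le C\sigma$. By (3.5), $|M-\alpha|\le C\sigma$, and the $L^1$ bound follows.

### 5.2. Lower bounds

Assume $C_0\ne\Omega$. Place the origin at the centre of one of the arcs of $\partial C_0\cap\Omega$, and put

$$n=|x|-1/\lambda,\qquad\nu=x/|x|,\qquad q=-\nu.$$

Choose a small polar rectangle $Q\Subset\Omega$, symmetric in $n$, in which $C_0=\{n<0\}$. We may assume that

$$k(\nu):=\nu_1\nu_2(\nu_2-\nu_1)$$

does not vanish on $\overline Q$. Fix $0\le\eta\in C_c^\infty(Q)$, not identically zero on the arc.

Write $\|e\|_{L^1(Q)}=\omega\sigma$, so that $\omega\le C$. We shall prove that $\omega\ge c$. By (5.2) and the Cauchy–Schwarz inequality,

$$\int_Q(1+|n|/\sigma)^4|e|\le C\sigma\sqrt\omega.\tag{5.3}$$

*Step 1. A local energy inequality.* Let $\ell=\vartheta\sigma$, where $\vartheta\in(0,1]$ is fixed and $h$ is small enough that $h\le\ell$. Define

$$W=\frac{2M}{\pi}\int_{n/\ell}^\infty\frac{dt}{(1+t^2)^2},\qquad e_0=M\chi_{\{n<0\}}-W.$$

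On $Q$ we have $u-W=e+e_0$. The function $e_0$ is odd in $n$, positive for $n<0$, and bounded by $C(1+|n|/\ell)^{-3}$. Moreover $\nabla W=|\nabla W|q$, the modulus $|\nabla W|$ is comparable to $\ell^{-1}(1+|n|/\ell)^{-4}$, and

$$|\nabla^hW-\nabla W|\le C(h/\ell)|\nabla W|.$$

Test (3.5) with $\varphi=\eta^2(u-W)$. Since $-\operatorname{div}^hq=1/|x|+O(h)$,

$$\int(p-q)\cdot\nabla^h\varphi=\int\big(\kappa-1/|x|\big)\varphi+O(h).\tag{5.4}$$

Up to an $L^1$ error of order $h$, we have $\nabla^h\varphi=\eta^2\nabla^h(u-W)+2\eta(u-W)\nabla\eta$. The resulting terms satisfy

$$(p-q)\cdot\nabla^hu=\tfrac12|p-q|^2|\nabla^hu|,$$

$$-(p-q)\cdot\nabla^hW\ge\big(\tfrac14|p-q|^2-Ch^2/\ell^2\big)|\nabla W|,$$

$$2\eta|u-W|\,|p-q|\,|\nabla\eta|\le\tfrac14\eta^2|p-q|^2|\nabla W|+C\frac{e^2+e_0^2}{|\nabla W|}.$$

Direct integration gives $\int_Qe_0^2/|\nabla W|\le C\ell^2$. By (5.3), $\int_Qe^2/|\nabla W|\le C(\vartheta)\sigma^2\sqrt\omega$.

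On the right side of (5.4), write

$$\kappa-1/|x|=(\mu-\lambda)-\mu\varepsilon u+O(|n|).$$

By (5.3), the terms containing $e$ contribute $O(\sigma^2\sqrt\omega)$. By oddness, $|\int\eta^2e_0|\le C\int_Q|n||e_0|\le C\ell^2$. The only remaining term is

$$-\mu\varepsilon M\int_{\{n<0\}}\eta^2e_0\le-c\varepsilon\ell.$$

With $\mathcal X=\frac12\int\eta^2|p-q|^2|\nabla^hu|$, we have proved

$$\mathcal X+c\varepsilon\ell\le C\Big(h+\frac{h^2}{\ell^2}+\ell^2\Big)+C(\vartheta)\,\sigma^2\sqrt\omega.\tag{5.5}$$

If $\varepsilon\ge N\sqrt h$ with $N\ge1$, division by $\sigma^2$ gives

$$c\vartheta\le C\big(N^{-2}+N^{-4}\vartheta^{-2}+\vartheta^2\big)+C(\vartheta)\sqrt\omega.$$

Choosing first $\vartheta$ small and then $N$ large, we obtain $\omega\ge c$ in this regime.

*Step 2. The regime $\varepsilon\le N\sqrt h$.* Here (5.5) with $\vartheta=1$ gives $\mathcal X\le Ch$. Fix $\phi\in C_c^\infty(-1,1)$ with $\phi'(0)=1$. Now let $\ell=\vartheta\sqrt h$, with a new small constant $\vartheta$, and put

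$$\Psi=\eta\,\phi(n/\ell)\,\nu^\perp,\qquad\nu^\perp=(-\nu_2,\nu_1).$$

Since $\Psi\cdot q=0$, the Cauchy–Schwarz inequality gives

$$\Big|\int u\operatorname{div}^h\Psi\Big|=\Big|\int|\nabla^hu|\,\Psi\cdot(p-q)\Big|\le C\sqrt{\mathcal X}\le C\sqrt h.\tag{5.6}$$

On the other hand, $\operatorname{div}\Psi=\phi(n/\ell)\nabla\eta\cdot\nu^\perp=O(1)$. When $h$ is small in terms of $\vartheta$, Taylor's formula gives

$$\operatorname{div}^h\Psi=\operatorname{div}\Psi-\frac h2\sum_i\partial_{ii}\Psi_i+O\Big(\frac{h^2}{\ell^3}\Big)=-\frac{h}{2\ell^2}\,\eta\,k(\nu)\,\phi''(n/\ell)+O(1).$$

This function is supported in $Q\cap\{|n|\le\ell+h\}$. Also,

$$\int_{\{n<0\}}\eta\,k(\nu)\,\phi''(n/\ell)=\ell\int_{\{n=0\}}\eta\,k(\nu)\,d\mathcal H^1+O(\ell^2),$$

and the integral over the arc is nonzero. Substituting $u=M\chi_{\{n<0\}}+e$ in (5.6) therefore gives

$$c\,\frac h\ell\le C\sqrt h+C\ell+C\,\frac{h}{\ell^2}\,\omega\sigma.$$

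Since $\sigma\le(N+1)\sqrt h$, this implies $c/\vartheta\le C+C\omega/\vartheta^2$. A small fixed $\vartheta$ again yields $\omega\ge c$.

*Step 3. Conclusion.* We now have $\|e\|_1\ge c\sigma$, and hence

$$\|u-\alpha\chi_{C_0}\|_1\ge c\sigma-C|M-\alpha|.$$

Theorem 4.1(i) with $r=r_0$ also gives $\|u-\alpha\chi_{C_0}\|_1\ge c|M-\alpha|-Ch$. Together these prove the $L^1$ lower bound.

By (5.2), at least half of $\|e\|_1$ lies within distance $C\sigma$ of $\partial C_0$. That strip has area $O(\sigma)$, and $e$ is bounded. So there is a fixed $\tau\in(0,\alpha/2)$ such that $|e|>2\tau$ on a set of area at least $c\sigma$. This set contains a point $x$ with $\operatorname{dist}(x,\partial C_0)\ge c\sigma$.

If $x\notin C_0$, then $u(x)>\tau$. The outward normal ray through $x$ then meets $\partial\{u>\tau\}$ at distance at least $c\sigma$ from $\partial C_0$.

If $x\in C_0$, then $u(x)<M-2\tau<\alpha-\tau$. Join $x$ by a segment to a fixed point of $C_0$, at which $u>\alpha-\tau$ by Theorem 3.5. The segment meets $\partial\{u>\alpha-\tau\}$. The distance to $\partial C_0$ is concave in $C_0$, so it is at least $c\sigma$ at the meeting point. This completes the proof of Theorem 5.1. ∎
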